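# Tower-Type Lower Bounds for the Natural Policy Gradient with Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Du, Gower, Lazaric and Xiao proved that natural policy gradient (NPG) and Q-NPG methods with log-linear policies converge linearly, to an error floor proportional to the misspecification $\xi$ of the features. Their methods fit the update direction under an exploratory distribution, whereas the natural gradient itself fits it under the current policy. We show that their results do not extend to the natural gradient itself, under any choice of step sizes. Take exact gradients, two actions, discount factor $1/2$, and features that approximate every Q-function uniformly within $\xi$. The exploratory methods reach error $O(\xi)$ on our instances in $O(\log(1/\xi))$ iterations. The number of iterations that the on-policy methods need to reach error $\sqrt\xi$ is a tower of exponentials of height $\Omega(\log(1/\xi))$. For budgets ranging from polylogarithmic in $1/\xi$ to a tower of any fixed height, we determine the worst-case error up to constants: it has order $1/\log(1/\xi)$.

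**Keywords:** discounted Markov decision process, natural policy gradient, log-linear policy, misspecification, lower bound.

## 1 Introduction

The natural policy gradient (NPG) method of Kakade (2001) multiplies the policy gradient by the pseudoinverse of the Fisher information matrix of the current policy. For tabular softmax policies it is a mirror descent method, and geometrically increasing step sizes make it converge linearly (Xiao, 2022).

Yuan et al. (2023) carried this linear rate over to log-linear policies, for NPG and for its variant Q-NPG. Both methods compute their direction by least squares. Following Agarwal et al. (2021), the analysis changes the weights of this regression, drawing the first state and action of each trajectory from a fixed exploratory distribution. The resulting direction is in general no longer the natural gradient. Remark 1 of Yuan et al. explains why their proofs benefit from the change. It leaves open whether the convergence depends on it.

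When Q-functions are exactly linear in the features, the weights are irrelevant and the original method converges linearly. One might therefore expect it to do almost as well when Q-functions are almost linear.

We show that this fails for every positive level of misspecification, even if the step sizes are chosen with full knowledge of the instance.

### 1.1 Outline and Contributions

Section 2 fixes notation. Section 3 defines the on-policy and exploratory methods, and a class of instances on which the exploratory methods converge linearly to error $O(\xi)$.

Section 4 contains the lower bounds.

- With full state coverage, the error after $K$ on-policy iterations can be of order $1/\log(K/\xi)$ for all step sizes simultaneously (Theorem 1).
- Every prescribed nondecreasing schedule fails permanently on some instance with seven states, where it ends up worse than the initial policy (Corollary 1).
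- In the full class, the error can stay of order $c^L/\log(1/\xi)$ for a number of iterations that is a tower of height about $L$ (Theorem 2).

Section 5 proves an upper bound that matches these results for fixed $L$, including their dependence on the horizon and the number of actions. Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries on Markov Decision Processes

A Markov decision process (MDP) has finite state and action sets $\mathcal S,\mathcal A$, costs in $[0,1]$ and a discount factor $\gamma$. Write $H=1/(1-\gamma)$. For a stationary policy $\pi$, let $V_s(\pi)$ and $Q_{s,a}(\pi)$ be the expected discounted costs, and let $A_{s,a}=Q_{s,a}-V_s$. The objective is to minimize $V_\rho(\pi)=\sum_s\rho_sV_s(\pi)$ for an initial distribution $\rho$. We write $\pi^*$ for an optimal policy.

**Visitation probabilities.** Define
$$d^\pi_s=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s\mid s_0\sim\rho),\qquad \bar d^{\,\pi}_{s,a}=d^\pi_s\pi_{s,a}.$$
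Given a distribution $\nu$ on $\mathcal S\times\mathcal A$, let $\tilde d^{\,\pi}$ be the discounted state-action visitation distribution when $(s_0,a_0)\sim\nu$. Then $d^\pi\ge\rho/H$ and $\tilde d^{\,\pi}\ge\nu/H$.

**Policy parametrization.** Features $\phi_{s,a}$ define the log-linear policies $\pi_{s,a}(\theta)\propto\exp(\phi_{s,a}^\top\theta)$. The centered features are $\bar\phi_{s,a}=\phi_{s,a}-\mathbb E_{a'\sim\pi_s(\theta)}[\phi_{s,a'}]$. An *instance* consists of an MDP, features and $\rho$.

**Natural policy gradient.** The Fisher matrix is $F_\rho(\theta)=\mathbb E_{\bar d^{\,\pi(\theta)}}[\bar\phi\bar\phi^\top]$, and the natural gradient is $F_\rho(\theta)^\dagger\nabla_\theta V_\rho(\pi(\theta))$.

Throughout, $\gamma\in[1/2,1)$, $\xi\in(0,1]$, and $|\mathcal A|$ is even. The letters $c$ and $C$ denote positive absolute constants.

## 3 On-Policy and Exploratory Compatible Function Approximation

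For a state-action distribution $\zeta$, consider the losses
$$L_A(w,\theta,\zeta)=\mathbb E_\zeta\big[(\bar\phi_{s,a}^\top w-A_{s,a})^2\big],\qquad L_Q(w,\theta,\zeta)=\mathbb E_\zeta\big[(\phi_{s,a}^\top w-Q_{s,a})^2\big],$$
where $\bar\phi$, $A$ and $Q$ belong to $\pi(\theta)$. All the methods considered here start at $\theta^{(0)}=0$ and iterate
$$\theta^{(k+1)}=\theta^{(k)}-\eta_kw^{(k)},\qquad\eta_k>0.\tag{1}$$
In NPG, $w^{(k)}$ is an exact minimizer of $L_A$. In Q-NPG it is an exact minimizer of $L_Q$.

Write $\pi^{(k)}=\pi(\theta^{(k)})$. We call the method *on-policy* if $\zeta=\bar d^{\,\pi^{(k)}}$, and *exploratory* if $\zeta=\tilde d^{\,\pi^{(k)}}$. The vector $(1-\gamma)F_\rho^\dagger\nabla_\theta V_\rho$ minimizes the on-policy loss $L_A$ (Kakade, 2001). Thus the original natural gradient method is on-policy NPG.

The error of the $k$-th iterate is
$$\mathcal E_k=V_\rho(\pi^{(k)})-V_\rho(\pi^*).$$

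### 3.1 Regular Instances

**Assumption 1 (Uniform approximation error).** For every policy $\pi$ there is a $w$ such that $|Q_{s,a}(\pi)-\phi_{s,a}^\top w|\le\xi$ for all $(s,a)$.

This is the misspecification model of Lattimore et al. (2020). It bounds the minimum of $L_Q$ by $\xi^2$ and that of $L_A$ by $4\xi^2$, under every distribution.

**Assumption 2 (Coverage).** Some optimal policy satisfies $d^{\pi^*}\le7\rho$. Moreover, some state distribution $\mu$ satisfies $d^\pi\le7\mu$ for every policy $\pi$.

We call an instance *$\xi$-regular* if it satisfies both assumptions.

Theorems 3 and 4 of Yuan et al. (2023) apply to the exploratory methods under the following conditions:

- The step sizes satisfy $\eta_0\ge\frac{1-\gamma}{\gamma}\log|\mathcal A|$ and $\eta_{k+1}\ge\eta_k/\gamma$.
- The minimal loss is always at most $\epsilon$.
- $d^{\pi^*}\le\vartheta\rho/H$.
- $\sum_{s,a}(d_s^\pi\pi'_{s,a})^2/\tilde d^{\,\pi^{(k)}}_{s,a}\le C_\nu$ for all $k,\pi,\pi'$.

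The conclusion for NPG is $\mathcal E_k\le2H(1-1/\vartheta)^k+H(\vartheta+1)\sqrt{C_\nu\epsilon}$. For Q-NPG the last term is doubled.

On a $\xi$-regular instance with $\nu=\mu\times\mathrm{Unif}_{\mathcal A}$, one can take $\vartheta=7H$ and $C_\nu=7|\mathcal A|H$. Both exploratory methods therefore satisfy
$$\mathcal E_k\le2H\Big(1-\frac1{7H}\Big)^k+40\sqrt{|\mathcal A|}\,H^{5/2}\,\xi.\tag{2}$$
This bound depends on neither the number of states nor the number of features.

### 3.2 Formulation as Weighted Averaging

Our examples share a structure that makes the on-policy update explicit. At each state the actions are divided into types 0 and 1, and actions of the same type are identical. A state $s$ is assigned a coordinate $i(s)$ and a *scale* $f_s\in(0,1]$. Its features are
$$\phi_{s,a}=\big(\mathbf 1\{a\text{ has type }1\}\,f_se_{i(s)},\ e_s\big).\tag{3}$$
The second part is a state indicator and does not affect the policy. The two absorbing states of our examples have only this second part.

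Let $P_s$ be the probability of playing type 1, and let $g_s=Q_{s,0}-Q_{s,1}$. Define the *weight* and the *target* of $s$ by
$$W_s=d_s^\pi f_s^2P_s(1-P_s),\qquad T_s=g_s/f_s.$$

**Lemma 1.** With features (3), on-policy NPG and on-policy Q-NPG both update coordinate $i$ by $\theta_i^{(k+1)}=\theta_i^{(k)}+\eta_ku_i$. The *velocity* $u_i$ is the mean of the targets of the states assigned to $i$, weighted by $W_s$ and evaluated at $\pi^{(k)}$.

A state with Q-values of order $\xi$ and a tiny scale is harmless for Assumption 1, but its target can be enormous. We call such a state a *lever*. When the policy at an important state becomes nearly deterministic, the weight of that state vanishes. A lever on the same coordinate then controls the update.

## 4 Lower Bounds for On-Policy NPG and Q-NPG

The results are expressed through
$$\Gamma(\xi)=\min\Big\{H,\ \frac{H^2\log|\mathcal A|}{\log(H/\xi)}\Big\}.$$
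Each of them holds for both on-policy methods.

### 4.1 Analysis with Full State Coverage

**Theorem 1.** Fix $\gamma$, $|\mathcal A|$, $\xi$ and an integer $K\ge1$. There is a $\xi$-regular instance with $4K+5$ states and $\mu=\rho$ on which every sequence of step sizes gives
$$\min_{k\le K}\mathcal E_k\ \ge\ c\,\Gamma(\xi/K).$$

The main points of comparison with (2) are the following.

- The instance is fixed before the step sizes are chosen. The bound therefore covers exact line search, normalized steps and trust-region backtracking.
- Every policy satisfies $\rho/H\le d^\pi\le7\rho$, so states are well covered. The exploratory method here differs only in drawing the first action uniformly.
- For fixed $\gamma$ and $|\mathcal A|$, guaranteeing a small error $\varepsilon$ requires $K/\xi\ge e^{\Omega(1/\varepsilon)}$.

For constant or increasing schedules, which are those used by Yuan et al., seven states suffice and the failure is permanent.

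**Corollary 1.** Fix $\gamma$, $\xi$, $|\mathcal A|=2$ and step sizes $0<\eta_0\le\eta_1\le\cdots$. There is a $\xi$-regular instance with seven states and uniform $\rho=\mu$ on which
$$\inf_{k\ge0}\mathcal E_k\ge c\,\Gamma\big(\xi\min\{1,\eta_0\}\big),\qquad \mathcal E_0\le\frac H8,\qquad\liminf_{k\to\infty}\mathcal E_k\ge\frac H7.$$

The construction contains a chain of states, called the *clock*, and $2K$ *main states*, each paired with a lever. The last clock state cannot improve until the sum of the step sizes is large. By then the levers control their coordinates, and improving that clock state drives the main states to the wrong action.

A well-chosen step can return control to a main state by placing its coordinate near zero. The levers, however, first spread these coordinates apart, so each step can do this for at most one of them.

### 4.2 Analysis with Policy-Dependent Visitation

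The dependence on $K$ in Theorem 1 arises because a faster lever takes longer to gain control. A hierarchy of levers removes most of this dependence. Each level changes the visitation probabilities in a way that activates an exponentially faster level.

Let $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{r+1}(x)=\exp(\operatorname{tow}_r(x))$.

**Theorem 2.** Fix $\gamma$, $|\mathcal A|$, $\xi$ and an integer $L\ge2$. There is a $\xi$-regular instance on which every sequence of step sizes gives
$$\mathcal E_k\ \ge\ c^L\,\Gamma(\xi)\qquad\text{for all }k\le\operatorname{tow}_{L-2}(H/\xi).$$

We may assume $c<1$. Taking $L=\lfloor\log(1/\xi)/(4\log(1/c))\rfloor$ and comparing with (2) gives the separation announced in the abstract.

**Corollary 2.** Let $\gamma=1/2$ and $|\mathcal A|=2$. For every sufficiently small $\xi$ there is a $\xi$-regular instance with both of the following properties.

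1. The exploratory methods reach error $O(\xi)$ in $O(\log(1/\xi))$ iterations.
2. For all step sizes, the on-policy methods have error at least $\sqrt\xi$ during a number of iterations that is a tower of height $\Omega(\log(1/\xi))$.

## 5 A Matching Upper Bound

A short run with small steps attains error $O(\Gamma(\xi))$, because it stops before most action probabilities become too small.

**Theorem 3.** Consider any instance, with arbitrary features, that satisfies Assumption 1 and $d^{\pi^*}\le\vartheta\rho/H$. Suppose that
$$\Lambda=\log\frac{H}{\xi\sqrt{\vartheta|\mathcal A|}}\ge2.$$
With $K=\lceil\Lambda^2\rceil$ and $\eta_k=\Lambda/(2HK)$, both on-policy methods satisfy
$$\frac1K\sum_{k<K}\mathcal E_k\le\frac{H^2(2\log|\mathcal A|+29)}{\Lambda}.$$

For regular instances take $\vartheta=7H$. If $\xi\le1/(14|\mathcal A|)$, then $\Lambda\ge\frac12\log(H/\xi)\ge2$. Since also $\mathcal E_k\le H$, Theorems 2 and 3 give
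$$c^L\,\Gamma(\xi)\ \le\ \sup_{\xi\text{-regular instances}}\ \inf_{(\eta_k)}\ \min_{k\le K}\mathcal E_k\ \le\ C\,\Gamma(\xi)\tag{4}$$
whenever $\Lambda^2\le K\le\operatorname{tow}_{L-2}(H/\xi)$.

### 5.1 Discussion on the Transfer Error

Some analyses of on-policy NPG, such as that of Liu et al. (2020), assume that the on-policy fit is also accurate under the distribution of an optimal policy. Our examples show that expressive features do not imply this assumption. In Corollary 1 the fitted advantage of the optimal action at the main state is eventually wrong by at least $H$, however small $\xi$ is.

## 6 Related Work

### 6.1 Technical Contribution Compared to Yuan et al. (2023)

Yuan et al. introduce on-policy NPG and Q-NPG, and then prove their theorems for the exploratory variants. Our instances satisfy the hypotheses of their Theorems 3 and 4, with coefficients that are absolute constants when $\gamma$ and $|\mathcal A|$ are fixed. The separation is therefore caused by the regression distribution alone.

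The lower bounds use no adversarial estimation errors. Every update is the exact regression solution in one fixed MDP. The new ingredients are the argument that a step can rescue only one coordinate (Lemma 4) and the hierarchy of levers (Lemma 5).

Other ingredients are borrowed. Chains that improve one state at a time appear in the lower bounds of Johnson et al. (2023) and Li et al. (2023). Lemma 1 is the diagonal case of the fact that a weighted least-squares solution is a convex combination of interpolating solutions (Ben-Tal and Teboulle, 1990). Theorem 3 adds a truncation step to the regret argument of Even-Dar et al. (2009) and Agarwal et al. (2021).

### 6.2 Finite-Time Analysis of the Natural Policy Gradient

**Tabular policies.** Johnson et al. (2023) show that policy mirror descent cannot beat the dimension-free rate $\gamma^k$ under any step sizes. Barua and Khodadadian (2026) prove an $\Omega(1/k)$ lower bound for constant-step NPG in finite-horizon MDPs. Li et al. (2023) prove an exponential-time lower bound for softmax policy gradient without preconditioning. Exact tabular NPG converges linearly with suitable steps, so the behavior shown here cannot occur in that setting.

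**Function approximation.** Alfano and Rebeschini (2022) and Nanda and Chen (2026) also obtain linear rates for log-linear policies, up to an approximation error. Mei et al. (2023) characterize convergence in bandits when the regression is unweighted. Sherman et al. (2025) study policy mirror descent without assuming a small compatible approximation error.

**On-policy regression.** The closest work is that of Naskar et al. (2026). They propose an exploratory regression and give examples where conventional NPG is trapped at a suboptimal stationary point. Huang et al. (2026) study coverage collapse for post-training objectives related to the on-policy NPG regression. To our knowledge, no earlier result rules out linear convergence of exact NPG for all step sizes under arbitrarily small uniform misspecification.

## 7 Conclusion and Discussion

The exploratory regression in the linear convergence theory of log-linear NPG cannot be replaced by the on-policy one. Without it, the error attainable within a tower of any fixed height has order $1/\log(1/\xi)$ instead of $\xi$.

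The instances in Theorems 1 and 2 grow with the iteration budget. These theorems limit dimension-free guarantees such as (2), and are not tower bounds in the number of states. In Theorem 2, some states that the optimal policy never visits have zero initial probability.

We do not know whether the factor $c^L$ in (4) can be removed. Damped Fisher matrices and regularized objectives change the update direction and are outside the scope of our results.

## Appendix A: Auxiliary Results

Let $\sigma(x)=1/(1+e^{-x})$ and $\omega(x)=\sigma(x)\sigma(-x)$. The function $\omega$ is even and decreasing in $|x|$. We repeatedly use
$$\tfrac14e^{-|x|}\le\omega(x)\le e^{-|x|},\qquad\tfrac12e^{-|x|}\le\sigma(-|x|)\le e^{-|x|}.$$

**Proof of Lemma 1.** Let $I$ indicate that $a$ has type 1. Then $\bar\phi_{s,a}^\top w=(I-P_s)f_sw_{i(s)}$ and $A_{s,a}=-(I-P_s)g_s$. Hence the on-policy loss is
$$L_A=\sum_sW_s\,(w_{i(s)}+T_s)^2.$$
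Minimizing $L_Q$ over the coefficients of the state indicators replaces each conditional second moment by a variance, which gives the same expression. In our instances every coordinate has positive total weight, so every minimizer has $w_i=-u_i$. ∎

**Lemma 2 (Monotonicity).** Let $f_0\ge\dots\ge f_r>0$, $T_0\le\dots\le T_r$ and $q_0,\dots,q_r>0$. Then
$$x\longmapsto\frac{\sum_lq_l\,\omega(f_lx)\,T_l}{\sum_lq_l\,\omega(f_lx)}$$
is nondecreasing on $[0,\infty)$.

*Proof.* We have $\omega'(x)/\omega(x)=-\tanh(x/2)$. The derivative of the displayed function is therefore the covariance of $T_l$ and $-f_l\tanh(f_lx/2)$ under the normalized weights. Both sequences are nondecreasing in $l$, so the covariance is nonnegative. ∎

## Appendix B: Proofs of Section 4

### B.1 The Common Construction

The parameters are integers $L,K\ge1$ and reals $B\ge1$, $M\ge H$. Set
$$n=2K,\qquad Y=24^{L+1},\qquad\Delta=\min\Big\{1,\frac{H\log|\mathcal A|}B\Big\},\qquad\Delta_i=24^{-i}\Delta,$$
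$$\kappa=\frac\xi{2YB},\qquad\delta=\frac\kappa M,\qquad b_j=2+\frac jn\quad(1\le j\le n).$$
Since $\Delta\ge1/B$, we have $\kappa\le\Delta_{L+1}$. Also $\gamma H\ge1$. These two facts ensure that the transition probabilities below are valid.

There are absorbing states $\bot$ and $\top$, with costs 0 and 1. Unspecified costs are zero, and unspecified transition probability goes to $\bot$.

**Clock states** $x_0,\dots,x_{L+1}$. State $x_i$ has its own coordinate $\chi_i$, scale 1, and exactly one action of type 1. Type 0 costs $\Delta_i$. Both types stay at $x_i$ with probability $1-1/(\gamma H)$. Otherwise type 0 moves to $\bot$ and type 1 moves to $x_{i-1}$, where $x_{-1}=\bot$.

At all other states, half of the actions have each type.

**Main states** $m_1,\dots,m_n$. State $m_j$ has coordinate $z_j$ and scale 1. Type 0 costs 1 and moves to $\top$. Its Q-values for types 0 and 1 are $H$ and $0$, so its target is $H$.

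**Levers** $\ell_1,\dots,\ell_n$. State $\ell_j$ has coordinate $z_j$ and scale $\delta$. Type 1 costs $\kappa b_j$. Type 0 moves to $x_L$ with probability $\kappa/(\gamma H\Delta_{L+1})$.

Put $v_i=V_{x_i}/H$ and $v_{-1}=0$. The two Q-values at $x_i$ are $\Delta_i+(H-2)v_i$ and $v_{i-1}+(H-2)v_i$. Hence
$$v_i=\tfrac12\big[(1-P_{x_i})\Delta_i+P_{x_i}v_{i-1}\big],\qquad g_{x_i}=\Delta_i-v_{i-1}.\tag{5}$$
In particular $0\le v_i\le\Delta/2$.

Let $y=v_L/\Delta_{L+1}\in[0,Y]$. The Q-values at $\ell_j$ are $\kappa y$ and $\kappa b_j$. Therefore
$$T_{\ell_j}=M(y-b_j),\qquad T_{x_{L+1}}=\Delta_{L+1}(1-y).\tag{6}$$

Let $\pi^*$ play type 0 at each $\ell_j$ and type 1 elsewhere. Its value is zero at every state except $\top$, so it is optimal.

To verify Assumption 1, fit the absorbing, clock and main states exactly. This gives each $z_j$ the coefficient $-H$. Give the indicator of $\ell_j$ the coefficient zero. The error at $\ell_j$ is then at most $\kappa Y+\delta H\le\kappa(Y+1)\le\xi$.

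Let $t_k=\sum_{r<k}\eta_r$. For $0\le i\le L$, let $k_i$ be the first iteration at which $P_{x_i}>2/3$, or $\infty$ if there is none. Set $k_{-1}=0$.

**Lemma 3 (Clock).** If $k_i<\infty$, then $k_{i-1}<k_i$ and $t_{k_i}-t_{k_{i-1}}\ge B/H$. Moreover, $y\ge4$ at every iteration $k<k_L$.

*Proof.* For $k<k_i$, equation (5) gives $v_i\ge\Delta_i/6=4\Delta_{i+1}$. This proves the second claim. It also shows that $\chi_{i+1}$ has negative velocity before $k_i$. Thus $\chi_i^{(k)}\le0$ for all $k\le k_{i-1}$.

At iteration $k_i$ we have $\chi_i>\log(2(|\mathcal A|-1))\ge\log|\mathcal A|$. The velocity of $\chi_i$ never exceeds $\Delta$. Hence $t_{k_i}-t_{k_{i-1}}\ge\log|\mathcal A|/\Delta\ge B/H$. ∎

### B.2 The One Rescue per Step Lemma

The next lemma also applies after adding states that cannot be reached from those above. An added state may use a new coordinate or one of the $z_j$. For added states on the $z_j$ we require the following.

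- Their scales lie in $(\delta,1)$.
- Their targets are constants in $[H,M]$ that do not increase with the scale.
- Each $z_j$ receives an identical family of them, with visitation probabilities independent of $j$.

We also require that $\rho_{m_j}$ and $\rho_{\ell_j}$ be positive and independent of $j$. Write $u_j$ for the velocity of $z_j$.

**Lemma 4.** Fix a run and a number $R>0$ with $(M/n-2)B/H\ge2R$. Suppose that, if $k_{L-1}<\infty$, the following hold for all $j$:

- (a) $z_j^{(k_{L-1})}\ge R$.
- (b) At every $k\ge k_{L-1}$ with $|z_j^{(k)}|\ge R$, we have $|u_j-M(y-b_j)|\le1$.

Say that $j$ is *rescued* at the first $k\ge k_{L-1}$ for which $|z_j^{(k)}|<R$. Then at most one index is rescued at each iteration, and none at iteration 0. If $j$ is not rescued before iteration $k$, then
$$z_j^{(k)}+\frac M{\Delta_{L+1}}\,\chi_{L+1}^{(k)}\le0.\tag{7}$$
Consequently,
$$\min_{k\le K}\mathcal E_k\ge\frac H4\min\Big\{\rho_{x_{L+1}}\Delta_{L+1},\ \sum_j\rho_{m_j}\Big\}.\tag{8}$$

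*Proof.* For $k<k_L$, Lemma 3 gives $M(y-b_j)\ge M$. Since $u_j$ is a mean of targets,
$$H\le u_j\le M(y-b_j)\qquad(k<k_L).\tag{9}$$
This inequality does not use (a) or (b). It shows that each $z_j$ is nonnegative and increasing up to $k_L$. By (a), no index is rescued at any $k\le k_L$.

Fix $k<k_L$ and the visitation probabilities at that iteration. By Lemma 2, $u_j$ is a nondecreasing function of $z_j\ge0$. This function depends on $j$ only through $b_j$, and it decreases in $b_j$. Induction on $k$ gives $z_1\ge\dots\ge z_n$ for all $k\le k_L$.

Now let $k>k_L$, and suppose that neither of two indices $j<j'$ is rescued before $k$. The ordering at $k_{L-1}$, hypothesis (b) and Lemma 3 give
$$z_j^{(k)}-z_{j'}^{(k)}\ge(M/n-2)(t_k-t_{k_{L-1}})\ge2R.$$
The two coordinates cannot both lie in $(-R,R)$. This proves the first claim.

Before $j$ is rescued, (9) and (b) give $u_j\le M(y-b_j)+1\le M(y-1)$. Multiplying by the step sizes, summing and using (6) gives (7).

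Finally fix $k\le K$. If $\chi_{L+1}^{(k)}\le0$, then $P_{x_{L+1}}\le1/2$, and (5) gives $V_{x_{L+1}}\ge H\Delta_{L+1}/4$. Otherwise, at least $n-K=n/2$ indices are not yet rescued. For each of them (7) gives $z_j<0$, so $V_{m_j}\ge H/2$. Both cases imply (8). ∎

### B.3 Proof of Theorem 1

Take $L=1$, so that $Y=576$, and set
$$M=6KH,\qquad B=R=12\log(7MY/\xi).$$
Since $KH/\xi\ge2$, we have $R\le192\log(KH/\xi)$.

Let $\rho$ give mass $1/7$ to each of $\bot,\top,x_0,x_1,x_2$, and mass $1/(7n)$ to each main state and each lever. Main states and levers have no incoming transitions, so $d_s^\pi=\rho_s/H$ there. At the other five states, $d_s^\pi\le1=7\rho_s$. Thus Assumption 2 holds with $\mu=\rho$.

We check the hypotheses of Lemma 4. First, $(M/n-2)B/H=(3H-2)R/H\ge2R$. Next, (9) and Lemma 3 give $z_j^{(k_0)}\ge Ht_{k_0}\ge R$, which is (a).

For (b), suppose $|z_j|\ge R$. Then
$$\frac{W_{m_j}}{W_{\ell_j}}=\frac{\omega(z_j)}{\delta^2\omega(\delta z_j)}\le4\delta^{-2}e^{-R/2}.$$
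The two targets differ by at most $2MY$. Using $R^2\le9e^{R/4}$ and $e^{R/4}=(7MY/\xi)^3$, we obtain
$$|u_j-M(y-b_j)|\le\frac{32M^3Y^3R^2}{\xi^2}e^{-R/2}\le\frac{288M^3Y^3}{\xi^2}e^{-R/4}\le1.$$

Now (8) gives $\mathcal E_k\ge H\Delta/(28\cdot576)\ge c\,\Gamma(\xi/K)$ for all $k\le K$. ∎

### B.4 Proof of Corollary 1

Run the given schedule on the instance of Section B.3, with
$$K=\big\lceil C(1+1/\eta_0)^2H/\xi\big\rceil.$$
Put $N=\lceil8/(\eta_0\Delta_2)\rceil$. Then $N\le1+4608R/\eta_0$ and $R\le384\log K$. For a large enough $C$, it follows that $K\ge1154\cdot26N$.

We first show that $\chi_2^{(K)}>0$. Since the steps are nondecreasing, $t_N\ge8/\Delta_2$, and $t_{rk}\ge rt_k$ for all positive integers $r,k$.

For $k\ge N$ we have $\chi_0\ge8$, so $v_0\le\Delta e^{-8}/2\le\Delta_2/4$. The velocity of $\chi_1$ is therefore at least $\Delta_1/2$ from iteration $N$ on. It is always at least $-12\Delta_1$. Hence for $k\ge26N$,
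$$\chi_1\ge\big(\tfrac{25}2-12\big)\Delta_1t_N\ge8,\qquad v_1\le\tfrac12\big(\Delta_1e^{-8}+\Delta_2/4\big)\le\Delta_2/2.$$
So $y\le1/2$ for $k\ge26N$. By (6),
$$\chi_2^{(K)}/\Delta_2\ge-576\,t_{26N}+\tfrac12(t_K-t_{26N})>0.$$

Choose an index $j$ that is not rescued at any $k\le K$. By (7), $z_j^{(K)}<0$, and therefore $z_j^{(K)}\le-R$. From then on, hypothesis (b) gives $u_j\le M(y-1)\le-M/2$ by induction. Thus $j$ is never rescued, (7) holds for all $k$, and $z_j\to-\infty$.

Delete all other main states and levers, and make $\rho$ uniform on the seven remaining states. The new instance is $\xi$-regular. By Lemma 1, the trajectories of $\chi_0,\chi_1,\chi_2$ and $z_j$ are unchanged.

At every iteration, (7) gives $\chi_2\le0$ or $z_j<0$. As in Lemma 4, this implies $\mathcal E_k\ge c\,\Gamma(\xi/K)$. By the choice of $K$, this is at least a constant multiple of $\Gamma(\xi\min\{1,\eta_0\})$.

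Since $V_{m_j}\to H$, we have $\liminf_k\mathcal E_k\ge H/7$. Under the uniform policy, $V_{m_j}=H/2$, $v_0+v_1+v_2\le0.35$ by (5), and $V_{\ell_j}\le1/(2R)\le0.01$. Hence $\mathcal E_0\le0.86H/7\le H/8$. ∎

### B.5 Proof of Theorem 2

**Parameters.** Let $K=\lfloor\operatorname{tow}_{L-2}(H/\xi)\rfloor$ and $B=C_0^L\log(H/\xi)$, where $C_0$ is a large absolute constant. Define
$$\delta_0=\kappa/H,\qquad\beta=8^{-L-1}\delta_0^2,$$
$$S_0=1,\qquad S_1=Y\beta^{-3L-7},\qquad S_{l+1}=e^{S_l}\quad(l\ge1),$$
$$\delta_l=\delta_0/S_l,\qquad\lambda_i=6^{i-L}H,\qquad M=HS_L,\qquad R=14\log S_L.$$
Then $\delta=\delta_L$. Since $S_1\ge H/\xi$, we have $K\le S_{L-1}$.

The definitions give $\log S_1\le CL^2(\log C_0)\log(H/\xi)$. We can therefore fix $C_0$ so that, for all $L\ge2$,
$$6^{-L}B/4\ge14\log S_1.\tag{10}$$

**Added states.** Introduce coordinates $\alpha_0,\dots,\alpha_{L-1}$, and rows of states indexed by $i=0,\dots,L$.

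- For $i<L$, row $i$ contains levers $\ell_{i,l}$ for $0\le l\le i$, with coordinate $\alpha_i$ and scale $\delta_l$.
- Row $L$ contains $n$ copies of each lever $\ell_{L,l}$, for $0\le l\le L$. Copy $j$ has coordinate $z_j$ and scale $\delta_l$. Copy $j$ of $\ell_{L,L}$ is the existing state $\ell_j$. Probability sent to $\ell_{L,l}$ is split equally among its copies.
- At each new lever in row $i$, type 0 costs $6^{i-L}\kappa$. The target of a new lever $\ell_{i,l}$ is thus $\lambda_iS_l$.
- Row $i$ also contains *gates* $h_{i,r}$ for $0\le r<i$, with coordinate $\alpha_r$ and scale 1. Type 0 at $h_{i,r}$ moves to $\ell_{i,r}$ with probability $1/(4\gamma)$. If $r\ge1$, it also moves to $h_{i,r-1}$ with probability $1/(4\gamma)$.

Let $\rho$ give mass $\beta^{i+1}$ to $\ell_{i,i}$ and, for $i\ge1$, the same mass to $h_{i,i-1}$. Spread mass $1/4$ equally over the clock states and mass $1/4$ equally over the main states. Give $1/4$ to $\top$ and the remainder, which exceeds $1/7$, to $\bot$.

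Write $G_{i,l}=\prod_{r=l}^{i-1}\big(\sigma(-\alpha_r)/4\big)$. Under a log-linear policy,
$$Hd_{\ell_{i,l}}=\beta^{i+1}G_{i,l},\qquad Hd_{h_{i,r}}=\beta^{i+1}G_{i,r+1},\tag{11}$$
where for $i=L$ the first quantity is the total over the $n$ copies. The requirements stated before Lemma 4 are satisfied.

**Regularity.** Under every policy, all Q-values at the added states lie in $[0,\kappa]$. For gates this follows by induction on $r$. Give the new coordinates and indicators the coefficient zero. The approximation error at an added state is at most $\kappa+\delta_0H=2\kappa\le\xi$, so Assumption 1 holds.

For any policy, the flow balance equation at a clock state gives
$$2d_{x_i}\le\rho_{x_i}+d_{x_{i+1}}+\beta^{L+1},$$
with $d_{x_{L+2}}=0$. Since $\beta^{L+1}\le\rho_{x_i}$, downward induction yields $d_{x_i}\le2\rho_{x_i}$.

The optimal policy $\pi^*$ plays type 1 at the added states, so it never visits a state with $\rho_s=0$. The main states, levers and gates with $\rho_s>0$ have no incoming transitions. Both absorbing states have $\rho_s\ge1/7$. Hence $d^{\pi^*}\le7\rho$.

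Finally,
$$\sum_s\sup_\pi d_s^\pi\le2+\frac12+\frac14+\frac83\sum_{i\ge0}\beta^{i+1}\le7.$$
Taking $\mu_s$ proportional to $\sup_\pi d^\pi_s$ proves Assumption 2.

**Dynamics.** Gate targets lie in $[0,\kappa]$, and all targets on $\alpha_0,\dots,\alpha_{L-1}$ are nonnegative. These coordinates are therefore nonnegative and nondecreasing throughout the run.

Fix $j$ and write $\alpha_L=z_j$. Let $U_i$ be the velocity of $\alpha_i$. Levers in row $L$ now mean their $j$-th copies. For $1\le i\le L$, equation (11) and the inequality $\omega(\delta_lx)\le\omega(\delta_ix)$ for $l<i$ give, at every iteration,
$$\sum_{l<i}\frac{W_{\ell_{i,l}}}{W_{\ell_{i,i}}}\le S_i^2\sum_{l<i}G_{i,l}\le S_i^2e^{-\alpha_{i-1}}.\tag{12}$$

**Lemma 5 (Hierarchy of levers).** For $k\le k_L$ and $1\le i\le L$, we have $\alpha_i^{(k)}\ge3\alpha_{i-1}^{(k)}$. Moreover, if $0\le i<L$ and $k_i<\infty$, then $\alpha_i^{(k_i)}\ge14\log S_{i+1}$.

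*Proof.* Let $\lambda_i\bar S_i$ be the weighted mean of the targets of the levers on $\alpha_i$, excluding gates and the main state. For $k<k_L$, the target of $\ell_j$ divided by $\lambda_L$ lies in $[S_L,YS_L]$. Thus $\bar S_i\ge1$ for all $i$.

We prove the first claim by induction on $k$. It holds at $k=0$. Suppose that it holds at some $k<k_L$, so that $\sum_{r<i}\alpha_r\le\alpha_i/2$. We show that
$$U_i\ge\lambda_i\bar S_i/2\quad(i\le L),\qquad U_i\le\lambda_i\bar S_i\quad(i<L).\tag{13}$$

Multiply all weights by $H$, and those on $\alpha_L$ also by $n$. This changes no weighted mean. By (11),
$$W_{\ell_{i,0}}\ge\beta^{i+1}\,8^{-L}e^{-\alpha_i/2}\,\delta_0^2\cdot\tfrac14e^{-\alpha_i/4}=2\beta^{i+2}e^{-3\alpha_i/4}.\tag{14}$$

For $i<L$, the gates on $\alpha_i$ lie in rows $i'>i$. Their total weight is at most
$$\sum_{i'>i}\beta^{i'+1}e^{-\alpha_i}\le2\beta^{i+2}e^{-\alpha_i}\le W_{\ell_{i,0}}.$$
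Their targets lie in $[0,\kappa]\subset[0,\lambda_i]$. This proves (13) for $i<L$.

For $i=L$, the main state has weight at most $e^{-\alpha_L}$. There are two cases.

- If $e^{-\alpha_L/4}\le\beta^{L+2}$, this weight is at most $W_{\ell_{L,0}}$ by (14), and (13) follows.
- Otherwise (14) gives $W_{\ell_{L,0}}\ge2\beta^{4L+8}$, while
$$\sum_{l\ge1}W_{\ell_{L,l}}\frac{T_{\ell_{L,l}}}{\lambda_L}\le\beta^{L+1}Y\sum_{l\ge1}\frac1{S_l}\le\frac{2\beta^{L+1}Y}{S_1}=2\beta^{4L+8}.$$
Hence $\bar S_L\le2$, and (9) gives $U_L\ge H\ge\lambda_L\bar S_L/2$.

This proves (13).

Next we show that $\bar S_i\ge\bar S_{i-1}$. For $l<i$, the ratio $G_{i,l}/G_{i-1,l}$ does not depend on $l$. Since $\alpha_i\ge\alpha_{i-1}\ge0$, Lemma 2 shows that the weighted mean of $S_0,\dots,S_{i-1}$ in row $i$ is at least $\bar S_{i-1}$. The remaining lever of row $i$ has the largest target, so including it can only increase the mean.

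Combining this with (13) gives
$$U_i\ge\lambda_i\bar S_i/2\ge3\lambda_{i-1}\bar S_{i-1}\ge3U_{i-1}.$$
This completes the induction, and shows that (13) holds at every $k<k_L$.

We prove the second claim by induction on $i$. For $i=0$, Lemma 3, (13) and (10) give $\alpha_0^{(k_0)}\ge6^{-L}B/2\ge14\log S_1$.

Now let $1\le i<L$ and $k_{i-1}\le k<k_i$. Then $\alpha_{i-1}\ge14\log S_i$, so the right side of (12) is at most 1. Hence $\bar S_i\ge S_i/2$ and $U_i\ge\lambda_iS_i/4$. Lemma 3 and (10) give
$$\alpha_i^{(k_i)}\ge6^{-L}BS_i/4\ge14S_i=14\log S_{i+1}.\qquad∎$$

**Completion of the proof.** We check the hypotheses of Lemma 4. Since $K\le S_{L-1}$, $S_L=e^{S_{L-1}}$ and $S_{L-1}\ge Y\ge24^3$,
$$\Big(\frac Mn-2\Big)\frac BH\ge\frac{S_L}{2S_{L-1}}-1\ge28S_{L-1}=2R.$$

Suppose that $k_{L-1}<\infty$. Lemma 5 gives $z_j^{(k_{L-1})}\ge3R$, which implies (a). It also gives $\alpha_{L-1}\ge R$ at all $k\ge k_{L-1}$.

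Consider such a $k$ with $|z_j|\ge R$. By (12), the other levers on $z_j$ have total weight at most $S_L^2e^{-R}$ relative to $\ell_j$. The relative weight of the main state is
$$\frac{\omega(z_j)/4}{\beta^{L+1}\delta_L^2\,\omega(\delta_Lz_j)}\le\beta^{-L-2}S_L^2e^{-R/2}\le S_L^3e^{-R/2}.$$
The sum of these two quantities is at most $2S_L^{-4}$. Every target on $z_j$ differs from $T_{\ell_j}$ by at most $2MY\le2S_L^3$. Therefore $|u_j-M(y-b_j)|\le4/S_L\le1$, which is (b).

Inequality (8) now yields, for all $k\le K$,
$$\mathcal E_k\ge\frac{H\Delta}{16(L+2)\,24^{L+1}}\ge\frac{\Gamma(\xi)}{16(L+2)\,24^{L+1}C_0^L}\ge c^L\,\Gamma(\xi).\qquad∎$$

## Appendix C: Proof of Section 5

**Proof of Theorem 3.** Under the on-policy distribution, $L_A(w)$ is the expected conditional variance of $\phi_{s,a}^\top w-Q_{s,a}$ given $s$. Thus $L_A(w)\le L_Q(w)$. By Assumption 1, both methods satisfy $L_A(w^{(k)})\le\xi^2$.

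Define
$$X^{(k)}_{s,a}=\frac{A_{s,a}(\pi^{(k)})}H,\qquad\hat X^{(k)}_{s,a}=\frac{\bar\phi_{s,a}^\top w^{(k)}}H,\qquad\tau=\frac\Lambda{2K}.$$
The update (1) becomes $\pi^{(k+1)}_{s,a}\propto\pi^{(k)}_{s,a}\exp(-\tau\hat X^{(k)}_{s,a})$. Both $X^{(k)}_s$ and $\hat X^{(k)}_s$ have mean zero under $\pi_s^{(k)}$.

Say that $s$ *fails* at iteration $k$ if $\max_a|\hat X^{(k)}_{s,a}-X^{(k)}_{s,a}|>1/\Lambda$. If it does not fail, the entries of $\hat X_s^{(k)}$ lie in an interval of length 2. A state that has not failed before iteration $k\le K$ therefore satisfies
$$\pi^{(k)}_{s,a}\ge e^{-2\tau k}/|\mathcal A|\ge e^{-\Lambda}/|\mathcal A|\qquad\text{for all }a.$$

We have $d^{\pi^*}\le\vartheta d^{\pi^{(k)}}$. By Markov's inequality, the states that first fail at iteration $k$ have $d^{\pi^*}$-mass at most
$$\vartheta|\mathcal A|e^\Lambda\Lambda^2\xi^2/H^2=\Lambda^2e^{-\Lambda}.$$
The states that fail at some $k<K$ consequently have mass at most $\frac54\Lambda^4e^{-\Lambda}\le27/\Lambda$.

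Consider any other state. Exponential weights with a uniform prior, rate $\tau$ and losses of range at most 2 has regret at most $\log|\mathcal A|/\tau+\tau K/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Hence
$$-\frac1K\sum_{k<K}\langle\pi_s^*,X_s^{(k)}\rangle\le\frac{\log|\mathcal A|}{\tau K}+\frac\tau2+\frac1\Lambda\le\frac{2\log|\mathcal A|+2}\Lambda.$$
At a state that fails, the left side is at most 1.

The performance difference lemma (Kakade and Langford, 2002) states that
$$\mathcal E_k=-H^2\,\mathbb E_{s\sim d^{\pi^*}}\langle\pi^*_s,X_s^{(k)}\rangle.$$
Averaging over $k<K$ and adding the contributions of the two kinds of states proves the theorem. ∎
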